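\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theos}{Theorem}
\newtheorem{lems}{Lemma}
\newtheorem{cors}{Corollary}

\newcommand{\Exs}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\begin{document}

\title{The edge complexity of layered LDGM and compound codes for lossy compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-density generator matrix (LDGM) codes of bounded degree cannot reach the rate-distortion bound, but they can once an LDPC precode is added. We determine how far further generator layers can take the place of the precode. For the binary symmetric source, distortion $D \in (0,\frac12)$ and optimal encoding, a decoder with $d \geq 2$ layers and excess rate $\eps$ needs $2R(D)\lambda_d(1/\eps) + O(1)$ edges per source bit, and this many suffice. Here $\lambda_2 = \log^*$, $\lambda_3 = \log^{**}, \ldots$ is the inverse Ackermann hierarchy, and the additive error is bounded in terms of $D$ alone. The lower bound allows arbitrary Boolean gates, and linear codes attain it. With $\kappa$ precode checks per source bit, the formula holds with $\eps + \kappa$ in place of $\eps$. For a biased binary source, the formula persists when the optimal reproduction bias is a dyadic rational, whereas for almost every distortion the leading coefficient is at least $2R(D)+1$.
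\end{abstract}

\section{Introduction}

The decoder of a low-density generator matrix (LDGM) code is a single layer of sparse parity gates. Martinian and Wainwright~\cite{MW} bounded the rate-distortion function of check-regular LDGM codes from above, and found that the gap to the Shannon limit closes quickly as the degree grows. They contrasted these codes with a compound construction~\cite{MWdcc,WM}, in which the information bits must also satisfy a low-density parity check (LDPC) code, and which closes the gap at finite degrees. The compound construction differs from an LDGM code in two ways. It has a second layer, and that layer imposes constraints rather than computing bits, so that the graph no longer says how to turn a compressed index into a codeword. This raises the question of how much is gained from depth alone, and how many constraints are really needed.

For one layer, Dimakis et al.~\cite{DWR} (for ensembles) and Kudekar and Urbanke~\cite{KU} (for individual codes) proved lower bounds on the gap that are exponentially small in the degree. An LDGM code with gap $\eps$ therefore needs on the order of $\log(1/\eps)$ edges per source bit. Several layers have been studied mainly in channel coding, where concatenating two LDGM codes lowers the error floor~\cite{GZ}. G\'al et al.~\cite{Gal} showed that encoding a code of length $n$ with constant rate and relative distance takes $\Theta(n(\log n/\log\log n)^2)$ edges at depth two, and $\Theta_j(n\lambda_j(n))$ edges at depths $2j$ and $2j+1$ for $j \geq 2$. Here $\lambda_j$ is the $j$th inverse Ackermann function. Drucker and Li~\cite{DL} made the upper bound uniform in the depth, and Li~\cite{Li} obtained capacity-approaching codes with linear-size encoders of inverse Ackermann depth. The lower bounds in this line of work rest on minimum distance, which a good quantizer need not have.

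In Section~\ref{SecBounds}, we define codes with $d$ layers of arbitrary gates and at most $\kappa n$ lower checks, and prove lower bounds on their number of edges. In Section~\ref{SecCompound}, we give a construction. For the binary symmetric source, $d \geq 2$ and optimal encoding, the two together show that gap $\eps$ costs
\begin{equation*}
2R(D)\,\lambda_d\Big(\frac{1}{\eps+\kappa}\Big) + O_D(1)
\end{equation*}
edges per source bit. Thus a second generator layer reduces $\log(1/\eps)$ to $\log^*(1/\eps)$, but no fixed number of layers can replace the precode. In contrast with~\cite{Gal}, the cost is governed by the gap rather than the block length, it moves one level in the hierarchy with each layer rather than with every two, and it is determined up to an additive constant. For biased sources, we show that the leading coefficient depends on the arithmetic of the optimal reproduction bias. Section~\ref{SecDiscussion} lists what remains open.

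\noindent{\bf Notation:} Binary sequences are bold row vectors, added modulo two, and $|\bx|$ is the Hamming weight. Logarithms are base two. We write $\Ber(t)$ for the Bernoulli distribution, $h(t)$ for its entropy, and $\KL(\cdot\|\cdot)$ for relative entropy. For integers $t \geq 0$, the Ackermann functions are given by $A_1(t) = 2^t$ and
\begin{equation*}
A_{d+1}(0) = 1, \qquad A_{d+1}(t+1) = A_d(A_{d+1}(t)).
\end{equation*}
By induction, each $A_d$ is increasing, takes powers of two as values, and satisfies $A_d(t) \geq 2^t$ and $A_d(2) = 4$. We set
\begin{align*}
\lambda_d(x) &= \min\{t \geq 0 : A_d(t) \geq x\}, \\
\alpha(x) &= \min\{d \geq 1 : A_d(3) \geq x\}.
\end{align*}
In particular, $\lambda_2 = \log^*$.

\section{Bounds on layered constructions}
\label{SecBounds}

This section defines the class of codes, states all of the results, and proves the lower bounds.

\subsection{Layered codes and lossy compression}

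Fix $0 < D < p \leq \frac12$, and let the source $\Y \in \{0,1\}^n$ be i.i.d.\ $\Ber(p)$. Under Hamming distortion, the rate-distortion function and the optimal reproduction bias are
\begin{equation*}
R = R(D) = h(p) - h(D), \qquad q = \frac{p-D}{1-2D}.
\end{equation*}
The binary symmetric source has $p = q = \frac12$.

A \emph{decoder of depth $d$} is a directed acyclic graph in which no path has more than $d$ edges. It has $m$ \emph{inputs}, which have no incoming edges and carry the information bits. Every other node is a \emph{gate}, and computes one bit as an arbitrary function of its in-neighbors. Among the gates are $n$ \emph{outputs}, which have no outgoing edges. The decoder thus computes a map $f : \{0,1\}^m \to \{0,1\}^n$.

A \emph{layered code} consists of a decoder and $k \geq 0$ linearly independent \emph{lower checks} $\bz\Hm = \bxi$, where $\Hm \in \{0,1\}^{m \times k}$. Its rate is $(m-k)/n$, and its distortion under optimal encoding is
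\begin{equation*}
\frac1n\, \Exs \min_{\bz :\, \bz\Hm = \bxi} |f(\bz) + \Y|.
\end{equation*}
Its \emph{edges} are those of the decoder, together with the ones of $\Hm$. The code is \emph{linear} if all gates are parities and $\bxi = 0$, so that $f(\bz) = \bz\G$.\footnote{For linear codes, defining the rate by the number of distinct codewords gives the same results. Deleting inputs until the rows of $[\G \; \Hm]$ form a basis of their span leaves the codewords unchanged, and makes the two rates agree.} Linear codes of depth one are the LDGM codes when $k = 0$, and the compound codes of~\cite{MW} when $k > 0$.

Let $W_d(\eps,\kappa)$ be the infimum of the number of edges per source bit, over all block lengths $n$ and all layered codes of depth $d$ with
\begin{equation*}
\text{distortion} \leq D, \qquad \text{rate} \leq R + \eps, \qquad k \leq \kappa n.
\end{equation*}

\subsection{Theoretical results}

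In the next three theorems, $d \geq 2$, $\eps \in (0,1]$ and $\kappa \in [0,1]$ are arbitrary, and
\begin{equation*}
\eta := \eps + \kappa, \qquad \lambda := \lambda_d(1/\eta).
\end{equation*}
The letter $C$ denotes constants that depend only on $p$ and $D$.

\begin{theos}
\label{ThmLower}
For all $0 < D < p \leq \frac12$, we have $W_d(\eps,\kappa) \geq 2R\lambda - C$.
\end{theos}

Call $q$ \emph{poorly approximable} if there is a $c_0$ such that $|q - a2^{-\ell}| \geq 2^{-c_0\ell}$ for all integers $a$ and $\ell \geq 1$. Every non-dyadic rational has this property. So does almost every real number, by the Borel--Cantelli lemma.

\begin{theos}
\label{ThmBiased}
If $q$ is poorly approximable, then $W_d(\eps,\kappa) \geq (2R+1)\lambda - C\log(\lambda+2)$.
\end{theos}

\begin{theos}
\label{ThmUpper}
If $q$ is a dyadic rational, then $W_d(\eps,\kappa) \leq 2R\lambda + C$. For $p = \frac12$, this bound is achieved by linear codes.
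\end{theos}

For fixed $p < \frac12$, the map $D \mapsto q$ is a diffeomorphism of $(0,p)$. The coefficient of $\lambda$ is therefore exactly $2R(D)$ on a dense set of distortions, and at least $2R(D)+1$ for almost every distortion. For the source studied in~\cite{MW}, we obtain the following.

\begin{cors}
\label{CorBSS}
Consider the binary symmetric source and $D \in (0,\frac12)$.

(a) For all $d \geq 2$, $\eps \in (0,1]$ and $\kappa \in [0,1]$,
\begin{equation*}
\Big| W_d(\eps,\kappa) - 2\big(1-h(D)\big)\,\lambda_d\Big(\frac{1}{\eps+\kappa}\Big) \Big| \leq C.
\end{equation*}

(b) There is a $W_0 = W_0(D)$ such that the following holds for each $W \geq W_0$ and all sufficiently small $\eps$. Among codes with no lower checks, at most $Wn$ edges, distortion at most $D$ and rate at most $R+\eps$, the least depth lies between $\alpha(1/\eps) - 2$ and $\alpha(1/\eps)$.
\end{cors}

The coefficient $2R$ arises as follows. We sort the gates by out-degree into about $\lambda$ widely separated ranges. Seen from one range, the gates above it are so few that their values can be stored at negligible cost, and the gates below it spread a change only a short way. If two information bits enter the range only through one common gate, then they can be changed without disturbing that gate. This produces nearby codewords, which waste rate. Hence nearly every one of the $m \geq Rn$ information bits needs two edges into each range.

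\subsection{Proof of Theorem~\ref{ThmLower}}

Take a code admitted in the definition of $W_d(\eps,\kappa)$, and discard its lower checks. The distortion remains at most $D$, and
\begin{equation*}
\Delta := m - nR \leq \eta n.
\end{equation*}
By taking disjoint copies of the decoder, we may assume that $n \geq 1/\eta$.

To \emph{cut} a set $T$ of nodes is to delete the incoming edges of the gates in $T$, and to treat their values as free variables. The result is a map $f_T : \{0,1\}^M \to \{0,1\}^n$ with $M \leq m + |T|$, whose image contains that of $f$. We compare two laws for a pair $(\bu,\by)$.
\begin{itemize}
\item Under $P_T$, the sequence $\by$ is the source, and $\bu$ is the lexicographically first minimizer of $|f_T(\bu) + \by|$.
\item Under $Q_T$, the sequence $\bu$ is uniform, and the error $f_T(\bu) + \by$ is i.i.d.\ $\Ber(D)$ and independent of $\bu$.
\end{itemize}
The second law is the test channel, which was also used in~\cite{KU}.

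\begin{lems}
\label{LemKL}
We have $\KL(P_T \| Q_T) \leq \Delta + |T|$. In particular, $m \geq nR$.
\end{lems}

\begin{proof}
Under $P_T$, the pair has entropy $nh(p)$, and the mean error weight is $nD'$ for some $D' \leq D$. The relative entropy equals
\begin{equation*}
M - nh(p) + nD'\log\frac1D + n(1-D')\log\frac{1}{1-D}.
\end{equation*}
Since $D < \frac12$, this is at most $M - nh(p) + nh(D)$. Taking $T = \emptyset$ gives $\Delta \geq 0$.
\end{proof}

That nearby codewords waste rate is the principle behind~\cite{DWR,KU}. We need a form of it that applies to arbitrary gates. A \emph{cell} $(\pi,v)$ consists of a pair $\pi$ of inputs and a gate $v$. Its \emph{footprint} relative to $T$ consists of the gates reachable from $\pi$ by paths that avoid $T \cup \{v\}$, together with $v$ itself if $v \notin T$.

\begin{lems}
\label{LemCells}
Let $T$ be a set of gates. Suppose that $K$ cells have disjoint pairs, and that their footprints relative to $T$ are disjoint and of size at most $\ell$. Then $K \leq 2D^{-\ell}(\Delta + |T|)$.
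\end{lems}

\begin{proof}
We work in the decoder with $T$ cut. Let $(\pi_i,v_i)$ be the cells, numbered so that the $v_i$ are in topological order, and let $S_i$ be their footprints. Call cell $i$ \emph{active} at $\bu$ if the two bits on $\pi_i$ can be replaced by a lexicographically smaller pair without changing the value of $v_i$. Such a replacement changes only gates in $S_i$.

Call the cell \emph{violated} if it is active and the error equals one at every output in $S_i$. In that case the replacement gives a lexicographically earlier sequence whose codeword is at least as close to $\by$. Under $P_T$, therefore, no cell is violated.

We claim that the value of $v_i$ does not depend on the bits of $\pi_j$ for $j > i$. This is clear if $v_i \in T$. Otherwise, consider a path from $\pi_j$ to $v_i$ that avoids $T$. By the ordering, $v_j$ is not an interior node of this path. Hence $v_i \in S_i \cap S_j$, a contradiction.

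Under $Q_T$, first reveal the variables outside the pairs. Then, for $i = 1,\ldots,K$, reveal the bits on $\pi_i$ and the errors at the outputs in $S_i$. By the claim, step $i$ determines whether cell $i$ is violated. Since $v_i$ takes at most two values, at most two of the four settings of $\pi_i$ are inactive. Given the past, cell $i$ is thus violated with probability at least $D^\ell/2$.

It follows that the support of $P_T$ has $Q_T$-probability at most $(1-D^\ell/2)^K$. Hence $\KL(P_T\|Q_T) \geq KD^\ell/2$, and Lemma~\ref{LemKL} applies.
\end{proof}

We remove the disjointness assumption by the greedy argument from the sunflower lemma~\cite{ER}.

\begin{lems}
\label{LemGreedy}
Let $c \geq 1$ and $\sigma \geq 0$, and let $\ell \geq 2c+2$ be an integer. Let $(S_i)$ be an indexed family of at least $n/\ell$ sets, each of size at most $\ell$. Suppose that, for every set $V$, each subfamily in which the sets $S_i \setminus V$ are pairwise disjoint has at most $2^{c\ell}(\sigma + |V|)$ members. Then $\sigma \geq n2^{-\ell^3}$.
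\end{lems}

\begin{proof}
Start with $V = \emptyset$. Choose a maximal subfamily in which the $S_i \setminus V$ are pairwise disjoint, and add its union to $V$. This multiplies $\sigma + |V|$ by at most $1 + \ell 2^{c\ell} \leq 2^{(c+1)\ell}$. By maximality, every nonempty $S_i \setminus V$ loses an element. After $\ell$ rounds all of these sets are empty, so the hypothesis applies to the whole family. Thus
\begin{equation*}
n \leq \ell\, 2^{c\ell}\, 2^{(c+1)\ell^2}\sigma \leq 2^{(2c+2)\ell^2}\sigma \leq 2^{\ell^3}\sigma. \qedhere
\end{equation*}
\end{proof}

The next lemma finds a small set to cut. Its search for an unoccupied range of degrees comes from lower bounds for superconcentrators and related graphs~\cite{DDPW,Pudlak,RS}. Those arguments remove a layer at each end of the graph, whereas we remove one layer at a time from a single end.

For integers $x \geq 256$, let $F_0(x) = 2^{8x^3}$. For $g \geq 1$, let $F_g(x) = x_{x+1}$, where
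\begin{equation}
\label{EqnSeq}
x_0 = 2x^2, \qquad x_{r+1} = F_{g-1}(x_r)^2.
\end{equation}
By induction, $F_g(x) \geq x$, and the sequence $(x_r)$ is increasing. The \emph{height} of a node is the length of the longest path that starts there.

\begin{lems}
\label{LemPeel}
Let $g \geq 0$ and $x \geq 256$ be integers.

(a) We have $F_g(x)^{24} \leq A_{g+1}(x^4)$.

(b) Let $\Gamma$ be a directed acyclic graph with at most $xn$ edges. Let $(B_i)$ be an indexed family of at least $n/x$ sets, each consisting of at most $x$ nodes of height at most $g$. Then there are an integer $\ell \geq 2x$ and a node set $T$ with
\begin{equation}
\label{EqnPeel}
|T| + n/F_g(x) \leq n2^{-\ell^3},
\end{equation}
such that, for at least $n/\ell$ indices $i$, at most $\ell - x$ nodes are reachable from $B_i \setminus T$ in $\Gamma - T$ (starting nodes included).
\end{lems}

\begin{proof}
Both parts are by induction on $g$.

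(a) For $g = 0$, the claim is that $192x^3 \leq x^4$. For $g \geq 1$, we have $x_0^4 = 16x^8 \leq 2^x \leq A_{g+1}(x)$, and the induction hypothesis gives $x_{r+1}^4 \leq A_g(x_r^4)$. Hence $x_r^4 \leq A_{g+1}(x+r)$ for all $r$. With $a = A_{g+1}(2x+1)$, we obtain
\begin{equation*}
F_g(x)^{24} \leq a^6 \leq 2^a \leq A_g(a) = A_{g+1}(2x+2) \leq A_{g+1}(x^4).
\end{equation*}

(b) For $g = 0$, take $T = \emptyset$ and $\ell = 2x$. For $g \geq 1$, consider the $x+1$ disjoint intervals $(x_r/x,\, x_{r+1}/x]$ with $0 \leq r \leq x$. For each $i$, one of them contains the out-degree of no node of $B_i$. Fix an $r$ that serves at least $n/(x(x+1)) \geq n/x_r$ indices, and keep only those indices.

Write $F = F_{g-1}(x_r)$, so that $F \geq 2x^2$. The set $T_0$ of nodes with out-degree above $x_{r+1}/x$ has size at most $x^2n/F^2 \leq n/(2F)$. The out-neighbors of $B_i \setminus T_0$ form a set $B_i'$ of at most $x_r$ nodes, each of height at most $g-1$. The induction hypothesis, applied to $(B_i')$ with parameter $x_r$, gives $\ell$ and $T'$.

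Set $T = T_0 \cup T'$. Since $F_g(x) \geq F^2 \geq 2F$, we have
\begin{equation*}
|T| + n/F_g(x) \leq |T'| + n/F \leq n2^{-\ell^3}.
\end{equation*}
For at least $n/\ell$ indices, the number of nodes reachable from $B_i \setminus T$ is at most $x + (\ell - x_r) \leq \ell - x$.
\end{proof}

We now define the degree ranges. Fix $c \geq 1 + \log(1/D)$ and an integer $N_0 \geq \max\{256,\, 2c+2\}$, both depending only on $p$ and $D$, and set
\begin{equation*}
N_{r+1} = F_{d-2}(N_r^3)^2.
\end{equation*}
Then $\sqrt{N_r} \geq 2^{r+4}$, so that $\sum_r N_r^{-1/2} \leq \frac18$. Lemma~\ref{LemPeel}(a) gives $N_{r+1}^{12} \leq A_{d-1}(N_r^{12})$. Hence $N_r^{12} \leq A_d(t_0 + r)$, where $t_0 = \lceil 12\log N_0 \rceil$. Let $J \geq 0$ be the least integer with $N_{J+1} \geq 1/\eta$. Then
\begin{equation}
\label{EqnJ}
J \geq \lambda - t_0 - 1, \qquad \Delta < n/N_{r+1} \ \text{ for } r < J.
\end{equation}

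Let $I_r$ count the edges from inputs to gates with out-degree in $(N_r, N_{r+1}]$. Let $E_r$ count all edges of the decoder except those from inputs to gates with out-degree above $N_r$.

\begin{lems}
\label{LemScale}
If $r < J$ and $E_r \leq n\sqrt{N_r}$, then $I_r \geq 2Rn - 10n/\sqrt{N_r}$.
\end{lems}

\begin{proof}
Write $N = N_r$, $x = N^3$ and $F = F_{d-2}(x)$, so that $N_{r+1} = F^2$. Call a gate \emph{light}, \emph{middle} or \emph{heavy} according as its out-degree lies in $[0,N]$, $(N,F^2]$ or $(F^2,\infty)$. The bound on $E_r$ allows at most $n/\sqrt N$ middle gates, at most $n\sqrt N/F^2$ heavy gates, and at most $n/\sqrt N$ inputs with more than $N$ edges to light gates.

Call an input \emph{poor} if it has at most $N$ edges to light gates and at most one edge to a middle gate. Group the poor inputs by their middle neighbor, with one further group for those that have none. Within each group, form as many disjoint pairs as possible. Each pair $\pi_i$ gives a cell $(\pi_i,v_i)$, where $v_i$ is the common middle neighbor, or an arbitrary gate if there is none.

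Suppose that there are at least $n/N$ cells. Let $B_i$ be the set of out-neighbors of the light neighbors of $\pi_i$. It has at most $2N^2 \leq x$ elements, each of height at most $d-2$. The graph induced on the gates has at most $E_r \leq xn$ edges. Apply Lemma~\ref{LemPeel}(b) to this graph to obtain $\ell$ and $T'$, and let $T$ consist of $T'$ and the heavy gates.

A path from $\pi_i$ that avoids $T \cup \{v_i\}$ first enters a light gate and then, if it continues, enters $B_i$. So at least $n/\ell$ cells have footprints $S_i$ of size at most $1 + 2N + (\ell - x) \leq \ell$. For any set $V$ of gates, their footprints relative to $T \cup V$ lie in $S_i \setminus V$. Since $2D^{-\ell} \leq 2^{c\ell}$, Lemma~\ref{LemCells} verifies the hypothesis of Lemma~\ref{LemGreedy} with $\sigma = \Delta + |T|$. Together with~\eqref{EqnPeel}, this gives $\Delta + |T| \geq |T'| + n/F$, and so
\begin{equation}
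\label{EqnContra}
\Delta \geq \frac nF - \frac{n\sqrt N}{F^2} \geq \frac{n}{F^2} = \frac{n}{N_{r+1}}.
\end{equation}
This contradicts~\eqref{EqnJ}.

There are thus fewer than $n/N$ cells. Each group leaves at most one input unpaired, and $n \geq 1/\eta > N$. The number of poor inputs is therefore at most $2n/N + n/\sqrt N + 1 \leq 4n/\sqrt N$. Hence at least $m - 5n/\sqrt N$ inputs have two or more edges to middle gates. Since $m \geq nR$, the claim follows.
\end{proof}

It remains to sum over the ranges. Let $j \in \{0,\ldots,J\}$ be the least index such that $E_r \leq n\sqrt{N_r}$ for all $j \leq r < J$. By Lemma~\ref{LemScale},
\begin{equation*}
\sum_{j \leq r < J} I_r \geq 2R(J-j)n - 2n.
\end{equation*}
If $j \geq 1$, then $E_{j-1} > n\sqrt{N_{j-1}} \geq 2jn \geq 2Rjn$, and none of the edges counted by $E_{j-1}$ appears in this sum. In either case, the decoder has at least $(2RJ-2)n$ edges. By~\eqref{EqnJ}, this proves the theorem. \hfill\qed

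\subsection{Proof of Theorem~\ref{ThmBiased}}

The additional edges are found at the other end of the decoder. A function of a few uniform bits has dyadic bias, an obstruction that Viola~\cite{Viola} used for succinct data structures. Keep the preceding setup, and take $c$ also to satisfy $c \geq 2c_0 + 1 - 2\log(1-2D)$.

\begin{lems}
\label{LemOutputs}
Let $T$ be a set of nodes and $\ell \geq 2c+2$ an integer. Suppose that at least $n/\ell$ outputs of $f_T$ each depend only on the variables in $T$ and on a set $S_i$ of at most $\ell$ other inputs. Then $\Delta + |T| \geq n2^{-\ell^3}$.
\end{lems}

\begin{proof}
Let $V$ be a set of inputs, and put $t = |T \cup V|$. Consider $K$ of the outputs for which the sets $S_i \setminus V$ are pairwise disjoint. Let $P$ and $Q$ be the laws of the corresponding $K$ coordinates of $\by$ under $P_T$ and $Q_T$. Then $P = \Ber(p)^K$.

Conditioning on the variables in $T \cup V$ gives $Q = 2^{-t}\sum_{j=1}^{2^t} Q^{(j)}$, where each $Q^{(j)}$ is a product measure. Its coordinates have means $D + (1-2D)a2^{-\ell}$ with $a$ an integer. Since $p = D + (1-2D)q$, each mean differs from $p$ by at least $\delta = (1-2D)2^{-c_0\ell}$. Two laws at total variation distance at least $\delta$ have Bhattacharyya coefficient at most $\sqrt{1-\delta^2}$. Hence
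\begin{align*}
\sum_{\by}\sqrt{P(\by)Q(\by)} &\leq 2^{-t/2}\sum_{j}\sum_{\by}\sqrt{P(\by)Q^{(j)}(\by)} \\
&\leq 2^{t/2}(1-\delta^2)^{K/2}.
\end{align*}
By Jensen's inequality, $\KL(P\|Q) \geq -2\log\sum\sqrt{PQ} \geq K\delta^2 - t$. Data processing and Lemma~\ref{LemKL} now give
\begin{equation*}
K \leq \delta^{-2}(\Delta + |T| + t) \leq 2^{c\ell}(\Delta + |T| + |V|),
\end{equation*}
and Lemma~\ref{LemGreedy} applies.
\end{proof}

Let the decoder have $Wn$ edges, and let $O_r$ count the edges into outputs from gates with \emph{in-degree} in $(N_r,N_{r+1}]$. We claim that
\begin{equation}
\label{EqnOut}
O_r \geq n - 2n/\sqrt{N_r} \quad \text{if } r < J \text{ and } W \leq \sqrt{N_r}.
\end{equation}
Define $N$, $x$ and $F$ as in Lemma~\ref{LemScale}. This time, classify the non-output nodes as light, middle or heavy by their in-degree. Call an output \emph{poor} if it has in-degree at most $N$ and no middle in-neighbor. At most $n/\sqrt N$ outputs have in-degree above $N$, so it suffices to show that fewer than $n/N$ outputs are poor.

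Suppose otherwise. For each poor output $i$, let $B_i$ be the set of in-neighbors of its light in-neighbors, so that $|B_i| \leq N^2$. In the graph on the non-output nodes with all edges reversed, these nodes have height at most $d-2$. Lemma~\ref{LemPeel}(b) gives $\ell$ and $T'$. Let $T$ consist of $T'$ and the at most $n\sqrt N/F^2$ heavy nodes. Then at least $n/\ell$ outputs of $f_T$ depend on at most $N + \ell - x \leq \ell$ inputs outside $T$. Lemma~\ref{LemOutputs} and~\eqref{EqnPeel} lead to the contradiction~\eqref{EqnContra} as before, which proves~\eqref{EqnOut}.

If $W \geq 3\lambda$, there is nothing more to prove. Otherwise $E_r/n \leq W \leq \sqrt{N_r}$ for all $r \geq j := \lceil\log(\lambda+1)\rceil$. The edges counted by the $I_r$ start at inputs, and those counted by the $O_r$ start at gates. Summing Lemma~\ref{LemScale} and~\eqref{EqnOut} over $j \leq r < J$ therefore gives $W \geq (2R+1)(J-j) - 2$. The theorem follows from~\eqref{EqnJ}. \hfill\qed

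\subsection{Proof of Corollary~\ref{CorBSS}}

Part (a) combines Theorem~\ref{ThmLower} with Theorem~\ref{ThmUpper}, which is proved in the next section. For part (b), take $W_0 = C + 7$. At depth $d = \alpha(1/\eps)$ we have $\lambda_d(1/\eps) \leq 3$, so this depth suffices.

Conversely, suppose that depth $d \geq 2$ suffices. Then $A_d(t) \geq 1/\eps$ for $t = \lceil (W+C)/(2R) \rceil$. As $\eps \to 0$, this forces $d \to \infty$, which also rules out depth one. We have $A_{d+1}(3) = A_d(4)$ and $A_{d+1}(4) = A_d(A_d(4))$. The second identity shows that $A_d(4) \to \infty$, so $A_d(4) \geq t$ for small $\eps$. Hence
\begin{equation*}
A_{d+2}(3) = A_d(A_d(4)) \geq 1/\eps,
\end{equation*}
that is, $\alpha(1/\eps) \leq d+2$. \hfill\qed

\section{Layered compound constructions}
\label{SecCompound}

We now prove Theorem~\ref{ThmUpper}. As observed in~\cite{MW}, the excess rate in the second moment bound comes from information sequences of low weight. We suppress them with hidden layers of rapidly decreasing size, each joined to every information bit by two edges. Compressing at many scales and recursing is the plan of~\cite{DDPW,Gal,DL}. Two things differ here. A sequence of relative weight $w$ needs its weight amplified only by a factor of order $\log(1/w)$, which saves a layer at each step of the recursion. Also, two edges per bit do not give an expander, so we make adjacent scales work together.

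\subsection{Separating networks}

A \emph{two-edge hash} is a random $M \times M'$ binary matrix whose rows are independent, each being the sum of two independent uniformly chosen unit vectors.

\begin{lems}
\label{LemHash}
Let $\mathbf{B}$ be a two-edge hash, $|\bx| = s \geq 1$ and $t \in [0,1]$. With the convention $0^0 = 1$,
\begin{equation*}
\Exs\, t^{|\bx\mathbf{B}|} \leq \big(4\max\{2s/M',\, t^2\}\big)^s.
\end{equation*}
\end{lems}

\begin{proof}
Let $\tau = \max\{\sqrt{2s/M'},\, t\}$; we may assume that $\tau \leq 1$. Throw $2s$ balls one at a time into $M'$ bins, so that $|\bx\mathbf{B}|$ is the number of bins with an odd count. Given the past, a ball lands in an occupied bin with probability at most $\tau^2$. If this happens $\rho$ times, then $|\bx\mathbf{B}| \geq 2s - 2\rho$. Hence $\Exs\, t^{|\bx\mathbf{B}|} \leq \tau^{2s}\,\Exs\,\tau^{-2\rho} \leq \tau^{2s}2^{2s}$.
\end{proof}

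A \emph{network} is a circuit of parity gates with $M$ inputs, a fixed node set and random edges, in which every node $v$ (inputs included) has a fixed \emph{load} $\mu_v \geq 0$. Let $\Lambda(\bx)$ be the total load of the nodes that take the value one on input $\bx$. The network is \emph{$N$-separating} if, for every $\bx$ of weight $s = wM$,
\begin{equation}
\label{EqnSep}
\Exs\, 2^{-\Lambda(\bx)} \leq \Big(\tfrac14\max\{w, N^{-3}\}\Big)^s.
\end{equation}

\begin{lems}
\label{LemNetwork}
Let $g, L \geq 0$ be integers, and put $N = 256A_{g+1}(L)^2$. For every $M$ divisible by a sufficiently large power of two, there is an $N$-separating network of depth at most $g$ with $M$ inputs, in which every node has load at least $26$. For $g = 0$, it has no edges and total load $(6L+26)M$. For $g \geq 1$, it has at most $(2L+1)M$ edges and total load at most $27M$.
\end{lems}

\begin{proof}
For $g = 0$, give each input the load $6L+26 = \log(4N^3)$.

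For $g \geq 1$, put $a_j = A_{g+1}(j)$ and $\nu_j = 256a_j^2$, so that $\nu_L = N$. Give each input the load $26$, and attach $L$ independent branches to the inputs. Branch $j$, for $0 \leq j < L$, applies a two-edge hash with $M/\nu_j$ columns. The resulting bits are the inputs of an independent network with parameters $(g-1,a_j)$. That network is $\nu_{j+1}$-separating, because $A_g(a_j) = a_{j+1}$.

The number of edges and the total load of this inner network are each at most $32a_jM/\nu_j \leq 2^{-j}M/8$. These bounds sum to less than $M$, and the hashes have at most $2LM$ edges in all. This gives the stated size and load.

To verify~\eqref{EqnSep}, let $|\bx| = s = wM \geq 1$, and let $\Lambda_j$ be the contribution of branch $j$ to $\Lambda(\bx)$. The hashed sequence has relative weight at most $2w\nu_j$. Apply~\eqref{EqnSep} to the inner network, and then Lemma~\ref{LemHash} with $t = \min\{1, \max\{2w\nu_j, \nu_{j+1}^{-3}\}\}$. Since $t^2 \leq t$, we get
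\begin{equation*}
\Exs\, 2^{-\Lambda_j} \leq \zeta_j^s, \qquad \zeta_j := 4\max\{2w\nu_j,\, \nu_{j+1}^{-3}\}.
\end{equation*}
The inputs contribute the factor $\zeta_{-1}^s$, where $\zeta_{-1} := 2^{-26} = \nu_0^{-3}/4$. By independence, $\Exs\, 2^{-\Lambda(\bx)}$ is the product of this factor and the expectations $\Exs\, 2^{-\Lambda_j}$, each of which is at most one.

If $L = 0$ or $w \geq \nu_0^{-3}$, the input factor alone gives~\eqref{EqnSep}. Otherwise, let $j < L$ be the largest index with $w < \nu_j^{-3}$, and put $\bar w = \max\{w,N^{-3}\}$. Then $\bar w \geq \nu_{j+1}^{-3}$, so $\zeta_j \leq 8\bar w\nu_j$. Moreover $\zeta_{j-1} \leq 8\nu_j^{-2}$, both for $j \geq 1$ and for $j = 0$. Therefore
\begin{equation*}
\zeta_{j-1}\zeta_j \leq 64\bar w/\nu_j \leq \bar w/4. \qedhere
\end{equation*}
\end{proof}

\subsection{The ensemble}

Write $q = a/2^b$ with $a$ odd. Following Gallager's device for non-uniform distributions~\cite{Gallager}, fix a map $\varphi : \{0,1\}^b \to \{0,1\}$ that takes the value one exactly $a$ times. For $p = \frac12$, we take $b = 1$ and $\varphi$ the identity. We apply $\varphi$ blockwise to sequences in $\{0,1\}^{bn}$.

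Put $N = 256A_d(\lambda)^2 \geq 256/\eta$ and $\gamma = \eps D/12$. Let $m \to \infty$ through multiples of a large power of two, and set
\begin{equation*}
k = m/N, \qquad n = \lfloor (m-k)/(R+\gamma) \rfloor.
\end{equation*}
For large $m$, we have
\begin{equation}
\label{EqnSizes}
Rn \leq m \leq (R+\eta)n \leq 3n, \qquad k \leq \eta n/4.
\end{equation}
The code has three independent parts. The constant $\omega = \omega(p,D)$ will be chosen below.

\emph{Hidden layers.} Take the $N$-separating network of Lemma~\ref{LemNetwork} with $g = d-1$, $L = \lambda$ and $M = m$.

\emph{Top layer.} Form $bn$ parities independently. Each one is the sum of two independent uniformly chosen inputs and of a random set of network nodes. This set contains each node $v$ independently with probability $\frac12(1 - e^{-2\omega\mu_v/m})$. Write $\bz\G$ for the vector of these parities, and let
\begin{equation*}
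f(\bz) = \varphi(\bz\G + \bsig),
\end{equation*}
with $\bsig$ uniform on $\{0,1\}^{bn}$. Each output is a single gate that reads the nodes of its $b$ parities, so the depth is at most $d$.

\emph{Lower checks.} Let $\Hm = \Hm_1 + \Hm_2$. Here $\Hm_1$ is an $m \times k$ two-edge hash, and $\Hm_2$ is the transpose of an independent $k \times m$ two-edge hash. The vector $\bxi$ is independent and uniform.

\begin{lems}
\label{LemLaw}
Let $|\bz| = s = wm \geq 1$. Given the network, the bits of $\bz\G$ are i.i.d.\ $\Ber(\frac{1-\theta}{2})$, where $\theta = (1-2w)^2e^{-2\omega\Lambda(\bz)/m}$. Moreover,
\begin{align}
\Prob[\bz\Hm = 0] &\leq 2^{-k}\big(1 + (1-2w)^2\big)^k, \label{EqnHlarge}\\
\Prob[\bz\Hm = 0] &\leq (8wN)^s. \label{EqnHsmall}
\end{align}
\end{lems}

\begin{proof}
The quantity $\Exs(-1)^X$ is multiplicative over sums of independent bits $X$, which gives the first claim. In the same way, the bits of $\bz\Hm_2$ are independent, and each takes either value with probability at most $\frac12(1+(1-2w)^2)$. Conditioning on $\Hm_1$ yields~\eqref{EqnHlarge}.

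The Fourier coefficient of the law of $\bz\Hm_1$ at $\bx \in \{0,1\}^k$ is $(1-2|\bx|/k)^{2s} \geq 0$, so its most likely value is zero. Conditioning on $\Hm_2$ and applying Lemma~\ref{LemHash} with $t = 0$ yields~\eqref{EqnHsmall}.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmUpper}}

As in~\cite{MW,MWdcc}, we use the second moment method followed by concentration. For $\bv \in \{0,1\}^{bn}$ and $\by \in \{0,1\}^n$, put $e = |\varphi(\bv) + \by|$ and define
\begin{equation*}
\mathcal{L}(\bv,\by) = \frac{D^{e}(1-D)^{n-e}}{\Prob[\Y = \by]}.
\end{equation*}
Since $p = D + (1-2D)q$, we have $\Exs\,\mathcal{L}(\bsig,\by) = 1$ for every $\by$. Let $\psi(\bv,\by) = \mathcal{L}(\bv,\by)$ if
\begin{equation*}
\mathcal{L}(\bv,\by) \leq 2^{(R+\gamma)n} \quad\text{and}\quad |\varphi(\bv)+\by| \leq (D+\gamma)n,
\end{equation*}
and let $\psi(\bv,\by) = 0$ otherwise. Then $\Exs\,\psi(\bsig,\Y)$ is the probability of these two conditions when $\bv$ is uniform and $\by$ is $\varphi(\bv)$ plus $\Ber(D)$ noise. Under that law, $\log\mathcal{L}$ is a sum of $n$ i.i.d.\ terms of mean $R$. So $\Exs\,\psi(\bsig,\Y) \to 1$ by the law of large numbers.

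Define the overlap function
\begin{equation*}
\Phi(\bx) = \Exs[\psi(\bsig,\Y)\,\psi(\bsig+\bx,\Y)].
\end{equation*}

\begin{lems}
\label{LemOverlap}
The average of $\Phi$ over $\{0,1\}^{bn}$ is at most one. There is a $\beta = \beta(p,D) \in (0,1)$ such that $\Phi(\bx) \leq 2^{(R+\gamma)n}\beta^{|\bx|}$ for all $\bx$.
\end{lems}

\begin{proof}
The average equals $\Exs[\,\Exs[\psi(\bsig,\Y) \mid \Y]^2\,] \leq 1$. For the second claim, use $\psi \leq 2^{(R+\gamma)n/2}\sqrt{\mathcal{L}}$. This gives $\Phi(\bx) \leq 2^{(R+\gamma)n}\prod_{i=1}^n\beta_{x_i}$, where $x_i \in \{0,1\}^b$ is the $i$th block of $\bx$ and
\begin{equation*}
\beta_u = 1 - \big(1 - 2\sqrt{D(1-D)}\big)\,\Prob[\varphi(v) \neq \varphi(v+u)],
\end{equation*}
with $v$ uniform on $\{0,1\}^b$. The set $\varphi^{-1}(1)$ has odd size, so no nonzero translation preserves it. Hence $\beta_u < 1$ for $u \neq 0$, and we may take $\beta = \max_{u \neq 0}\beta_u^{1/b}$.
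\end{proof}

Choose $w_0 \in (0,\frac12)$ and then $\omega$ so that
\begin{equation}
\label{EqnConst}
h(w_0) \leq \frac{1-\beta}{12}, \quad \omega \geq \frac{6}{1-\beta}, \quad \frac bR\exp(-2\omega w_0) \leq \frac14.
\end{equation}
Consider the weighted count
\begin{equation*}
Z = \sum_{\bz :\, \bz\Hm = \bxi}\psi(\bz\G + \bsig, \Y).
\end{equation*}
If $Z > 0$, then some codeword is within $(D+\gamma)n$ of the source. Because $\bxi$ and $\bsig$ are uniform, we have $\Exs Z = (1-o(1))2^{m-k}$ and
\begin{equation}
\label{EqnSecond}
\frac{\Exs Z^2}{2^{2(m-k)}} = 2^{k-m}\sum_{\bz}\Prob[\bz\Hm = 0]\;\Exs\,\Phi(\bz\G).
\end{equation}
We split this sum according to $w = |\bz|/m$.

\emph{Large weights.} Let $w > w_0$. Since $\Lambda(\bz) \geq |\bz|$, we have $\theta \leq \bar\theta := (1-2w)^2\exp(-2\omega w_0)$. By Lemma~\ref{LemLaw}, every value of $\bz\G$ has probability at most $2^{-bn}(1+\bar\theta)^{bn}$. Lemma~\ref{LemOverlap} then gives $\Exs\,\Phi(\bz\G) \leq (1+\bar\theta)^{bn}$. We combine this with~\eqref{EqnHlarge} and the bound $2^{-m}\binom{m}{wm} \leq \exp(-m(1-2w)^2/2)$. The sequences of weight $wm$ contribute at most
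\begin{equation*}
\exp\Big(-(1-2w)^2\Big[\frac m2 - k - bn\exp(-2\omega w_0)\Big]\Big) \leq 1
\end{equation*}
to~\eqref{EqnSecond}, by~\eqref{EqnSizes}, \eqref{EqnConst} and $k \leq m/4$. All large weights together contribute at most $m$.

\emph{Small weights.} Let $w \leq w_0$. Since $m - k \geq (R+\gamma)n$, Lemma~\ref{LemOverlap} bounds the contribution of $\bz$ by $\Prob[\bz\Hm = 0]\,\Exs\,\beta^{|\bz\G|}$. Given the network, the mean of $\beta^{|\bz\G|}$ is
\begin{align*}
&\Big(1 - \tfrac12(1-\beta)(1-\theta)\Big)^{bn} \\
&\qquad \leq \exp\Big(-\tfrac{1-\beta}{12}\min\{2\omega\Lambda(\bz),\, m\}\Big) \\
&\qquad \leq 2^{-\Lambda(\bz)} + 2^{-mh(w_0)}.
\end{align*}
Here we used $1 - \exp(-t) \geq \frac12\min\{t,1\}$, the bound $bn \geq m/3$, and~\eqref{EqnConst}. There are at most $2^{mh(w_0)}$ sequences of small weight, so the second term contributes at most one in total. For the first term, every $\bz$ of weight $s = wm \geq 1$ satisfies
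\begin{equation*}
\Prob[\bz\Hm = 0]\;\Exs\, 2^{-\Lambda(\bz)} \leq (w/4)^s.
\end{equation*}
Indeed, for $w \geq N^{-3}$ this follows from~\eqref{EqnSep}. For $w < N^{-3}$, equations~\eqref{EqnSep} and~\eqref{EqnHsmall} give the smaller bound $(2w/N^2)^s$. Since $\binom ms \leq (3/w)^s$, the first term contributes at most $\sum_{s \geq 0}(3/4)^s = 4$, including $\bz = 0$.

Thus~\eqref{EqnSecond} is at most $m+5$, and for large $m$,
\begin{equation}
\label{EqnPos}
\Prob[Z > 0] \geq \frac{(\Exs Z)^2}{\Exs Z^2} \geq \frac{1}{2m}.
\end{equation}

\emph{Selecting a code.} Each of the following events has exponentially small probability.
\begin{itemize}
\item The random node sets in the top layer have total size above $54b\omega n$. This size is a sum of independent Bernoulli variables, with total mean at most $27b\omega n$, so the Chernoff bound applies.
\item $Z > 0$ and $\operatorname{rank}\Hm < k - \gamma n$. For such an $\Hm$, the checks have a solution with probability at most $2^{-\gamma n}$.
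\item $Z > 0$ and the code has distortion above $D + 2\gamma$. The distance from $\Y$ to a fixed nonempty code changes by at most one with each source bit. By the bounded differences inequality~\cite{McD}, it falls $\gamma n$ below its mean with probability at most $\exp(-2\gamma^2n)$.
\end{itemize}
By~\eqref{EqnPos}, for large $m$ some outcome has $Z > 0$ and avoids all three events. Take its code and discard the redundant checks. The result has distortion at most $D + 2\gamma$, rate at most $R + 3\gamma$, and at most $\eta n/4$ lower checks.

Next append $n_1 = \lceil 2\gamma n/D \rceil$ source bits that are stored verbatim, at one edge each. The distortion becomes at most $D$, and the rate is at most $R + 3\gamma + 3\gamma/D \leq R + \eps/2$. If there are more than $\kappa(n+n_1)$ lower checks, delete the surplus. This cannot increase the distortion. Since $\eta = \eps + \kappa$, at most $\eps n/4 + 1$ checks are deleted, so the rate remains at most $R + \eps$.

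The total number of edges is at most
\begin{equation*}
(2\lambda+1)m + (2 + 54\omega)bn + 2(m+k) + n_1.
\end{equation*}
If $\lambda \geq 1$, then $\lambda \leq 2^{\lambda-1} \leq A_d(\lambda-1) < 1/\eta$. Hence~\eqref{EqnSizes} gives $2\lambda m \leq 2R\lambda n + 2n$, and the total is at most $(2R\lambda + C)n$.

Finally, let $p = \frac12$. Setting $\bsig$ and $\bxi$ to zero translates the set of codewords, which does not change the distortion for a uniform source. The resulting code is linear. \hfill\qed

The construction lets edges skip layers. The network has at most $27m/26$ nodes, so forwarding their values and the verbatim bits through copy gates adds only $O(dn)$ edges. For the binary symmetric source and each fixed $d \geq 2$, the formula of Corollary~\ref{CorBSS}(a) therefore also holds for serial concatenations $\G = \G_1\cdots\G_d$ of $d$ LDGM codes, with an additive constant that depends on $d$ and $D$.

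\section{Discussion}
\label{SecDiscussion}

For the binary symmetric source, the results separate the two features of the compound construction. Depth alone reduces the cost of gap $\eps$ to any given level of the inverse Ackermann hierarchy, and no further at that depth. To saturate the rate-distortion bound with bounded depth and a bounded number of edges per bit, a linear number of lower checks is necessary, even with nonlinear gates. Any positive fraction $\kappa$ is sufficient, at a cost of $2R\lambda_d(1/\kappa) + O(1)$ edges per bit for $d \geq 2$.

These statements are asymptotic. We have not optimized the additive constants, and they exceed $\lambda_d(1/\eps)$ at any gap of practical interest. The construction also uses a small fraction of nodes of very large degree and assumes optimal encoding. We do not know whether message-passing can encode it well. Finally, for a biased source with non-dyadic $q$ we have proved only lower bounds. It is open whether the coefficient $2R+1$ in Theorem~\ref{ThmBiased} can be attained.

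\end{document}
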